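\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\qed}{\hbox{\rule[-2pt]{3pt}{6pt}}}
\begin{document}

\title{Absence of power-law convergence in simulated annealing\\
of a spin glass by generalized transition probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a change of the acceptance probability cannot make the
residual energy of the Edwards--Anderson spin glass decay as a power of time.
The result concerns single flips of randomly chosen spins from a random
start, with a coupling density bounded below near zero.
The acceptance probability may be any non-increasing function of the energy
change that is bounded away from zero for downhill moves. It need not
satisfy detailed balance, and may be chosen afresh at each step with
knowledge of the couplings and of the whole past.
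This covers the Tsallis--Stariolo form for every $q$ and threshold accepting,
under arbitrary schedules.
For large $t$ and at least $t^5$ spins, the best residual energy per spin
found in $t$ sweeps is with high probability at least
$\exp[-C(\log\log t)^2]$ in three or more dimensions and
$\exp[-C(\log t)^{2/3}]$ in two.
For couplings of finite variance the Boltzmann form attains
$O((\log t)^{-1/(d+1)})$ on average in $d$ dimensions.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Simulated annealing \cite{KGV} owes its guarantees of convergence to very
slow cooling. With the Boltzmann acceptance probability, the temperature may
in general fall no faster than ${\rm const}/\log t$ \cite{GG,Hajek}.
For a large disordered system the relevant quantity is the residual energy
per spin after $t$ sweeps. Huse and Fisher \cite{HF} argued that it decays
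only as a power of $1/\log t$. Early simulations of spin glasses suggested a
power of $t$ \cite{GSL}, while later ones are compatible with the logarithmic
law \cite{Santoro}.

There have been many attempts to escape this slowness by changing the
acceptance probability. Threshold accepting \cite{DS,MF} replaces the
Boltzmann factor by a step function, and Tsallis and Stariolo \cite{TS}
replaced it by a family with a parameter $q$. Nishimori and Inoue \cite{NI}
proved that for $q>1$ the chain remains weakly ergodic under power-law
cooling. They also examined the one-dimensional model of Shinomoto and
Kabashima \cite{SK}, and found that the choice $q=1/2$ improves the decay of
the energy from $1/\log t$ to $1/t$. They obtained power laws for a broad class
of other acceptance functions as well, and left open whether the gain survives
outside that model. Franz, Hoffmann and Salamon \cite{FHS} later showed that
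some sequence of thresholds is optimal among monotone rules which accept all
downhill moves, but their argument does not say how fast it converges.

The usual explanation of the logarithmic law does not settle this question.
It rests on two-level systems with a barrier $b$ from one side and
$b+\Delta$ from the other. The Boltzmann factor cannot cross the barrier and
resolve $\Delta$ unless $\Delta\gtrsim b/\log t$. A threshold between $b$ and
$b+\Delta$, however, makes a single-step barrier strictly one-way. A linear
sweep of the threshold leaves such a system excited with probability
$e^{-c\Delta t}$, and a smooth distribution of $\Delta$ then contributes only
$O(t^{-2})$ to the energy. The rigorous lower bounds known to us do not
settle it either. Catoni \cite{Catoni} and Trouv\'e \cite{Trouve} treat a
fixed landscape with rates exponential in $1/T$. Chen, Mikulincer, Reichman
and Wein \cite{CMRW} allow adaptive temperatures, but keep the Metropolis form
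and use specially designed graphs.

We show in the present paper that the gain does not survive in the
Edwards--Anderson model. We consider single flips of random spins, and
couplings whose density is bounded below near zero, as the Gaussian density is.
The acceptance function is arbitrary and adaptive, provided that it is
non-increasing and accepts downhill moves with probability bounded below.
For large $t$ and $N\ge t^5$ spins, the residual energy per spin then exceeds
$\exp[-C(\log\log t)^2]$ with high probability in $d\ge3$ dimensions.
This differs from a power of $1/\log t$ only by a factor $\log\log t$ in the
exponent. For $d=2$ we obtain a weaker bound, which still excludes every
power of $t$.

The obstruction is a barrier with a cliff on one side and a slope of
about $\log t$ small steps on the other. A rule which manages to climb the
slope cannot avoid climbing one step further, and so it misjudges which side
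is lower. We show that such a slope can be built from only $O(\log\log t)$
spins, so that it occurs often enough among random couplings.

The process is defined in section 2. We analyze the slope in section 3 and
construct it on the lattice in section 4. The main theorem is proved in
section 5. Section 6 gives an upper bound for the Boltzmann form, and the
last section discusses the scope of the results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalized annealing process}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Place Ising spins $\sigma_i=\pm1$ on the $N=L^d$ sites of
$\{1,\dots,L\}^d$, with $d\ge2$ and free boundaries. The {\it energy} is
\begin{equation}
 E(\sigma)=-\sum_{\langle ii'\rangle}J_{ii'}\sigma_i\sigma_{i'} ,
\end{equation}
where the sum is over nearest neighbours. The couplings are independent and
have a common density, which is at least $c_0$ on $[-c_0,c_0]$ for some $c_0>0$.

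The initial configuration $\sigma(0)$ is uniformly distributed and
independent of the couplings. Let ${\cal F}_j$ denote the information
available before step $j=0,1,\dots$. It includes the couplings and
$\sigma(0),\dots,\sigma(j)$, and may include any auxiliary variables.
On the basis of ${\cal F}_j$ one chooses an {\it acceptance function}
$f_j:\mathbb{R}\to[0,1]$ such that
\begin{equation}
 f_j\ \mbox{is non-increasing},\qquad f_j(0)\ge\kappa ,
 \label{rule}
\end{equation}
where $\kappa>0$ is fixed. A site is then drawn uniformly, independently of
${\cal F}_j$. Its spin is flipped with probability $f_j(\Delta)$, where
$\Delta$ is the change of $E$ that the flip would cause. The result is
$\sigma(j+1)$. Any such way of choosing the $f_j$ is called a {\it rule}.
A {\it sweep} consists of $N$ steps, and the {\it residual energy} is
\begin{equation}
 \epsilon_j=\frac1N\Bigl(E(\sigma(j))-\min_\sigma E(\sigma)\Bigr).
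\end{equation}

The Metropolis and heat-bath functions satisfy (\ref{rule}). So does the
Tsallis--Stariolo function, which equals $1$ for $\Delta\le0$ and
\begin{equation}
 f(\Delta)=\max\Bigl\{0,\,1+(q-1)\frac{\Delta}{T}\Bigr\}^{1/(1-q)}
 \label{tsallis}
\end{equation}
for $\Delta>0$. Here $q$ and $T$ may vary from step to step in any way.
Further examples are threshold accepting with non-negative thresholds,
Creutz's demon \cite{Creutz}, and Metropolis sampling of any non-increasing
weight function of the total energy, such as that of \cite{AS}.

We write $\Pr$ for probability and $\langle\cdot\rangle$ for expectation.
Through section 5, the letter $C$ denotes positive constants which depend only on
$d$, $c_0$ and $\kappa$ and may change from line to line.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Double well with a long slope}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
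We begin with an ideal slope in continuous time. Let $Y$ be a walk on
$\{0,1,2,\dots\}$ which starts from $0$ at the beginning of a time interval of
length at most $\Theta$, where $\Theta\ge1$. It steps up at rate $p_+(s)$ and,
unless it is at $0$, down at rate $p_-(s)$. The rates are arbitrary piecewise
constant functions with values in $[0,1]$. Let $h_M$ be the probability that
$Y$ reaches $M$ during the interval.

\begin{Lemma}[One more step]\label{step}
If $M\ge2$ and $h_M\ge1/2$, then $h_{M+1}\ge\Theta^{-1/(M-1)}/200$.
\end{Lemma}
{\it Proof}.

Generate $Y$ from independent Poisson processes of up marks and down marks,
ignoring a down mark when $Y=0$. If $Y$ reaches $k$, let $I_k$ be the closed
interval which ends at its first arrival at $k$ and begins at the last
preceding jump from $0$ to $1$. Let $n_k\ge k$ be the number of up marks in
$I_k$, and put $\Lambda_k=\int_{I_k}p_+(s)\,ds$.

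Suppose that $Y$ reaches $M$, and add an up mark at an interior point $s$ of
$I_M$. Since $Y$ is positive on $I_M$, the new path is higher by exactly one
from $s$ to the end of $I_M$. Hence the new $I_{M+1}$ is the old $I_M$, and
the new $n_{M+1}$ is the old $n_M+1$.

The Mecke formula \cite{LP} states that a Poisson process $\omega$ of rate
$p_+$ satisfies
$\langle\sum_{s\in\omega}F(s,\omega)\rangle
=\int\langle F(s,\omega\cup\{s\})\rangle p_+(s)\,ds$ for $F\ge0$.
Take $F=1/n_{M+1}$ if $M+1$ is reached and $s\in I_{M+1}$, and $F=0$ otherwise.
The left hand side is then $h_{M+1}$, and we obtain
\begin{equation}
 h_{M+1}\ge\Bigl\langle\frac{\Lambda_M}{n_M+1}\,;\ Y\mbox{ reaches }M\Bigr\rangle .
 \label{mecke}
\end{equation}

Put $\rho=\Theta^{-1/(M-1)}/(15e)$. If $\Lambda_M<\rho(n_M+1)$, then for some
$k\ge M-1$ there is an up mark followed by $k$ further ones before the integral
of $p_+$ has grown by $\rho(k+2)$. The mean number of up marks is at most
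$\Theta$, and a Poisson variable of mean $a$ is at least $k$ with probability at
most $(ea/k)^k$. This event therefore has probability at most
\begin{equation}
 \Theta\sum_{k\ge M-1}(3e\rho)^k\le\sum_{k\ge1}5^{-k}=\frac14 .
\end{equation}
Thus (\ref{mecke}) gives $h_{M+1}\ge\rho(h_M-1/4)\ge\rho/4$.
\qed
\vspace{2mm}

We next define two double wells which look almost alike but have their
minima on opposite sides. For $M\ge2$ put
\begin{equation}
 B=M+\frac12,\qquad \gamma=\frac1{4(M+2)} ,
\end{equation}
and define the energies $U_0,\dots,U_{M+2}$ by
\begin{align}
 \mbox{type I:}\quad&U_i=(1+\gamma)i\ \ (i\le M),\quad U_{M+1}=U_M+\gamma,
   \quad U_{M+2}=-\tfrac14 ,\\
 \mbox{type II:}\quad&U_i=(1-\gamma)i\ \ (i\le M+1),\quad U_{M+2}=\tfrac14 .
\end{align}
The cliff $U_{M+1}-U_{M+2}$ has height $B-\gamma$ in type I and $B+\gamma$ in
type II.

A {\it trap} of either type, with parameters $(\nu,M)$, consists of a connected set
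$V\subset\mathbb{Z}^d$ of $\nu$ sites and a function
$H(x)={\rm const}-\sum J^0_{ii'}x_ix_{i'}$ on $\{\pm1\}^V$, with
nearest-neighbour couplings $J^0$. We require that there be $2(M+3)$ distinct
configurations $\pm z_0,\dots,\pm z_{M+2}$, called {\it regular}, with the
following properties.
\begin{enumerate}
\item[(T1)] $H(z_i)=U_i$. Two regular configurations differ by one flip if and
only if they are $z_i,z_{i+1}$ or $-z_i,-z_{i+1}$ for some $i$.
\item[(T2)] Every other configuration has $H\ge U_{M+1}+B+1$.
\item[(T3)] From any configuration, a regular one can be reached by at most
$\nu$ flips, each of which lowers $H$ by at least $\gamma$.
\end{enumerate}
The minima of $H$ are $\pm z_{M+2}$ in type I and $\pm z_0$ in type II.
All other configurations are called {\it excited}. They lie at least $1/4$
above the minimum.

Let $f_s$, $-2\le s\le t_1$, be a deterministic family of functions satisfying
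(\ref{rule}), piecewise constant in $s$, with $f_s\equiv1$ for $s<0$.
A continuous-time Markov chain on a trap is {\it compatible} with this family
if it moves by single flips, with piecewise constant rates satisfying
\begin{equation}
 f_s(\Delta+\gamma)\le r(x,x';s)\le f_s(\Delta-\gamma),\qquad
 \Delta=H(x')-H(x).
 \label{compat}
\end{equation}

\begin{Lemma}[Failure in one of the two traps]\label{fail}
Let $t\ge1$, $0\le t_1\le t$ and $M\ge2$. For every family $f_s$ as above, one
of the two types has the following property. Any compatible chain on a trap of
that type with parameters $(\nu,M)$, started from any distribution at time $-2$,
is excited at time $t_1$ with probability at least
\begin{equation}
 \eta=e^{-C\nu^2}\,t^{-1/(M-1)} .
 \label{eta}
\end{equation}
\end{Lemma}
{\it Proof}.

Since $f_s\equiv1$ for $s<0$, we can choose $\tau\in[-1,t_1]$ with
\begin{equation}
 \int_\tau^{t_1}f_s(B)\,ds=1 .
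 \label{tau}
\end{equation}
Each flip in (T3) has rate at least $f_s(0)\ge\kappa$, and the total rate of
all flips is at most $\nu$. During $[\tau-1,\tau]$ the chain therefore makes
exactly the flips of (T3) with probability at least $e^{-\nu}(\kappa/\nu)^\nu$.
In that case it is regular at time $\tau$.

By (T2), the total rate of leaving the regular set is at most $\nu f_s(B)$.
In view of (\ref{tau}), we lose at most a factor $e^{-\nu}$ in the probability of
any event if we suppress these flips during $[\tau,t_1]$. By (T1), what remains
is a nearest-neighbour walk $X$ on $\{0,\dots,M+2\}$. We compare it with the
walk $Y$ on the interval $[\tau,t_1]$ with rates $p_\pm(s)=f_s(\pm1)$.

First suppose that $h_M<1/2$, and take type I. We use four consequences of
(\ref{compat}).
\begin{enumerate}
\item The rate from $M+2$ to $M+1$ is at least $f_s(B)$. If $X=M+2$ at time
$\tau$, it jumps before $t_1$ with probability at least $1-1/e>1/2$.
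\item From $M+1$ the rate to $M$ is at least $\kappa$, and the rate to $M+2$ is
at most $1$. With probability at least $\kappa/2$, the walk either stays at
$M+1$ until $t_1$ or jumps to $M$.
\item At each of $1,\dots,M$ the upward rate is at most $f_s(0)$ and the
downward rate is at least $f_s(0)$. So $X$, stopped at $0$ and $M+1$, is a
supermartingale. From these states, with probability at least $1/(M+1)$, it
avoids $M+1$ until it hits $0$ or the time runs out.
\item Between $0$ and $M$ the upward rates are at most $p_+$ and the downward
rates are at least $p_-$. Started from $0$ at any time in $[\tau,t_1]$, $X$ can
be coupled so that $X\le Y$ until $X$ reaches $M$. It therefore avoids $M$ until
$t_1$ with probability at least $1/2$.
\end{enumerate}
By the strong Markov property, $X(t_1)\ne M+2$ with probability at least
$\kappa/(8(M+1))$, whatever $X(\tau)$ is.

Next suppose that $h_M\ge1/2$, and take type II. Between $0$ and $M+1$ the
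upward rates are now at least $p_+$ and the downward rates are at most $p_-$.
Hence $X$ can be coupled so that $X\ge Y$ until $X$ enters $\{M+1,M+2\}$, and it
enters this set with probability at least $h_{M+1}$. From $M+1$ it either stays
until $t_1$ or jumps to $M+2$ with probability at least $\kappa/2$. The rate of
leaving $M+2$ is at most $f_s(B)$, so it then stays there with probability at
least $1/e$. By Lemma \ref{step} with $\Theta=2t$, we have $X(t_1)\ne0$ with
probability at least $\kappa\,t^{-1/(M-1)}/(800e)$.

Multiplying the factors and using $M+3\le2^\nu$, we obtain (\ref{eta}).
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of traps on the lattice}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A slope can be realized by a domain wall moving along a wire of spins.
To make it exponentially long, we force the wall to traverse a second wire
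three times while it traverses the first once, and repeat this recursively.
Exponentially long descents built from chains of small units are known in the
theory of local search \cite{HL,MT,MS}, and the junction below resembles the
call element of asynchronous circuits \cite{Suth}. Here we need in addition
equal steps, a high cost for every deviation from the path, a short descent
from every configuration, and an embedding in the cubic lattice.

\begin{Lemma}[Existence of traps]\label{exist}
Traps of both types, with $|J^0_{ii'}|\le e^{C\nu}$, exist for the following
parameters:
\begin{enumerate}
\item[(i)] $d\ge2$, any even $M\ge2$, and $\nu=M+4$;
\item[(ii)] $d\ge3$, $M=19\cdot3^m-21$ and $\nu=34m+2$, for any $m\ge1$.
\end{enumerate}
\end{Lemma}
{\it Proof}.

{\it Cells.}
We use the same letter for a site and its spin. A {\it bond} is an ordered
pair $(u,v)$. We put $w(u,v)=(1-uv)/2$ and call the bond {\it broken} if $w=1$.
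Start from a pair of neighbouring sites $b_0=(\alpha_0,\beta_0)$, declared
{\it open}, and add {\it cells} $n=1,\dots,k$ in turn.

Cell $n$ consists of two new neighbouring sites $\alpha_n,\beta_n$. It is
attached to one or three open bonds, its {\it inputs}. The first site of each
input is adjacent to $\alpha_n$ and the second to $\beta_n$. A {\it simple}
cell has one input $(u_n,v_n)$. A {\it junction} has three inputs $(u^i,v^i)$
on six distinct sites, and for it we define
\begin{equation}
 u_n=u^1-u^2+u^3,\qquad v_n=v^1-v^2+v^3 .
 \label{junction}
\end{equation}
The inputs cease to be open, and the three bonds of the cell,
\begin{equation}
 b_{n,1}=(u_n,\alpha_n),\qquad b_{n,2}=(\alpha_n,\beta_n),\qquad
 b_{n,3}=(\beta_n,v_n),
\end{equation}
become open. We call them first, middle and last, and write
$w_{n,i}=w(b_{n,i})$. Each $w_{n,i}$ is a constant plus a linear combination
of products of neighbouring spins.

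Our arrangements of cells will obey three conditions.
\begin{enumerate}
\item[(A)] No last bond, and no first bond of a junction, is used as an input.
\item[(B)] The inputs of a junction lie, in the order $1,2,3$, on a lattice path
obtained from a single bond by attaching earlier simple cells. Each attachment
replaces a bond of the path by the three bonds of the cell.
\item[(C)] Cells 1 and 2 are simple, with inputs $b_0$ and $b_{1,2}$.
\end{enumerate}
Define the penalties
\begin{equation}
 P_0=1-w(b_0),\qquad
 P_n=w_{n,1}+w_{n,2}+w_{n,3}-\sum_{b\ {\rm input\ of}\ n}w(b).
\end{equation}
They satisfy $|P_n|\le5$, and $P_n$ does not involve the spins of later cells.

Suppose that $P_0=\dots=P_{n-1}=0$. If cell $n$ is a junction, each attachment
in (B) preserves the number of sign changes along the path. The sequence
$u^1,v^1,u^2,v^2,u^3,v^3$ therefore changes sign at most once. Inspection of
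(\ref{junction}) shows that $u_n,v_n\in\{\pm1\}$ and
$w(u_n,v_n)=\sum_iw(u^i,v^i)$. For both kinds of cell, $P_n$ is thus the number
of sign changes in $(u_n,\alpha_n,\beta_n,v_n)$ minus $w(u_n,v_n)$, and equals
$0$ or $2$.

{\it The regular configurations.}
Call a configuration regular if all penalties vanish. We show by induction on
the number of cells that the regular configurations with $\alpha_0=1$ can be
listed as $z_0,z_1,\dots$ so that
\begin{enumerate}
\item[(a)] $z_i$ and $z_j$ differ by one flip if and only if $|i-j|=1$;
\item[(b)] exactly one open bond is broken in each $z_j$;
\item[(c)] $v(z_{j+1})=u(z_j)$ for every open bond $(u,v)$.
\end{enumerate}
With no cells there is a single such configuration and nothing to prove.
Add cell $n$, and drop its index. By linearity, (c) holds for its pair $(u,v)$.
This pair cannot be broken in both $z_j$ and $z_{j+1}$. If it were, (c) would
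make both $u$ and $v$ change in one flip, whereas they involve disjoint sets
of spins.

If $u=v$ in $z_j$, its only regular extension is $\alpha=\beta=u$. Otherwise it
has the three extensions
\begin{equation}
 (\alpha,\beta)=(v,v),\ (u,v),\ (u,u),
 \label{three}
\end{equation}
in which the first, middle and last bond respectively is broken. Replace each
$z_j$ by its extensions in this order. Property (b) is clear. The last extension
of $z_j$ has $\alpha=\beta=u(z_j)$, and the first extension of $z_{j+1}$ has
$\alpha=\beta=v(z_{j+1})$. These values agree by (c). Since at least one of
$z_j,z_{j+1}$ has a unique extension, no other pair of their extensions agrees
on the new spins. This proves (a). In the new list, $(\alpha,\beta,v)$ always
equals the preceding value of $(u,\alpha,\beta)$, which is (c) for the new
bonds. The other open bonds are unbroken in (\ref{three}), so (c) persists for
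them.

The same induction identifies the list explicitly. The broken bonds of a regular
configuration form a sequence which starts from $b_0$, passes from each bond to
one of the three bonds of the cell attached to it, and stops at an open bond.
Every such sequence occurs exactly once, and the list is in lexicographic order.

When all cells have been added, put $g(b)=1$ if $b$ is open, and
$g(b)=\sum_ig(b_{n,i})$ if $b$ is an input of cell $n$. The list has length
$g(b_0)$, which we write as $M+3$. Counting the earlier sequences shows that
\begin{equation}
 R=\sum_{n=1}^k\Bigl[g(b_{n,1})\,w_{n,2}
   +\bigl(g(b_{n,1})+g(b_{n,2})\bigr)w_{n,3}\Bigr]
 \label{rank}
\end{equation}
satisfies $R(z_j)=j$.

{\it The energy.}
By (A) and (C), $z_{M+2}$ is the only member of the list in which $b_{1,3}$ is
broken, and $z_{M+1}$ is the only one in which $b_{2,3}$ is broken. Take
$a=1+\gamma$ for type I and $a=1-\gamma$ for type II. We can then choose
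$a_1,a_2$ so that
\begin{equation}
 U=aR+a_1w_{1,3}+a_2w_{2,3}
\end{equation}
satisfies $U(z_i)=U_i$ for all $i$. Define
\begin{equation}
 H=U+D\sum_{n=0}^k11^{k-n}P_n,\qquad D=\max U-\min U+B+1 ,
\end{equation}
with the extrema taken over all configurations. Since $\nu=2k+2$ and
$g(b)\le M+3\le2^\nu$, the couplings of $H$ are at most $e^{C\nu}$ in size.
Property (T1) follows from (a), because $z_i$ and $-z_j$ differ in both
$\alpha_0$ and $\beta_0$.

The weights have the following consequence, since
$11^l-10\sum_{i<l}11^i=1$.
\begin{enumerate}
\item[($*$)] If a change of configuration preserves $P_0,\dots,P_{n-1}$ and
lowers $P_n$ by at least $1$, then it lowers $H$ by at least $B+1$.
\end{enumerate}
The first non-zero penalty of an irregular configuration is positive. Comparing
that configuration with $z_{M+1}$ by ($*$) gives (T2).

To prove (T3), we remove the penalties in increasing order of $n$. If
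$P_0\ne0$, flip $\beta_0$. Now let $P_n=2$ be the first non-zero penalty. If
$\alpha_n$ or $\beta_n$ differs from both of its neighbours in
$(u_n,\alpha_n,\beta_n,v_n)$, flip it. This makes $P_n=0$. In both cases ($*$)
applies.

The only remaining case is $u_n=v_n=-\alpha_n=-\beta_n$. Here $n\ge2$, because
$b_0$ is broken. Flip $\beta_n$. This lowers $w_{n,3}$ by one and raises
$w_{n,2}$ by one, so $P_n$ is unchanged. By (A), the only other bond which
involves $\beta_n$ is the last bond of the cell $n'$ attached to $b_{n,2}$, if
there is such a cell. Its variable $w_{n',3}$ changes by $\pm1$.
\begin{itemize}
\item If $w_{n',3}$ decreases, then $P_{n'}$ drops by $2$, no other penalty
changes, and ($*$) applies.
\item If $w_{n',3}$ increases, no penalty changes, and (\ref{rank}) changes by
$-g(b_{n,2})+g(b_{n',1})+g(b_{n',2})=-g(b_{n',3})=-1$.
\item If there is no cell $n'$, no penalty changes, and (\ref{rank}) changes by
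$-g(b_{n,2})=-1$.
\end{itemize}
In the last two cases $H$ decreases by $a$ if $n>2$, and by
$a+a_2=U_{M+1}-U_M$ if $n=2$. Both are at least $\gamma$. After this flip,
$\alpha_n$ differs from both neighbours and can be flipped as before.
We have used at most $2k+1$ flips in all, which proves (T3).

{\it The arrangements.}
For (i), take a straight ladder of $k\ge2$ simple cells, each attached to the
middle bond of the preceding one. Then $M+3=2k+1$ and $\nu=M+4$.

For (ii), we use three coordinates and write $[i,j]$ for the bond from $(0,i,j)$
to $(1,i,j)$. A cell is named by its middle bond. The following cells form a
{\it stage} on the bond $[0,0]$. Within each item, a cell is attached to the
middle bond of the preceding cell unless stated otherwise.
\begin{enumerate}
\item Attach $[0,1]$ to $[0,0]$, and continue with $[0,2]$ and $[0,3]$.
\item The first bond of the cell $[0,2]$ runs from $(0,0,1)$ to $(0,0,2)$.
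Attach $((0,1,1),(0,1,2))$ to it, and then $((1,1,1),(1,1,2))$. The first bond
of the latter cell is $[1,1]$. Attach $[2,1]$ to that bond, and continue with
$[2,2]$, $[2,3]$, $[2,4]$ and $[1,4]$.
\item The first bond of the cell $[0,3]$ runs from $(0,0,2)$ to $(0,0,3)$.
Attach $((0,-1,2),(0,-1,3))$ to it, and then $((1,-1,2),(1,-1,3))$. The first
bond of the latter cell is $[-1,2]$. Attach $[-2,2]$ to that bond, and continue
with $[-2,3]$, $[-2,4]$ and $[-1,4]$.
\item Add the junction $[0,4]$, with inputs $[1,4]$, $[-1,4]$ and $[0,3]$.
\end{enumerate}
The 16 simple cells turn $[0,0]$ into a path of 33 bonds, which contains the
three inputs of the junction in the stated order. The 34 new sites are distinct
and have third coordinate between $1$ and $4$. We can therefore build a
translated stage on $[0,4]$, and so on. With $m$ stages on $b_0=[0,0]$,
conditions (A)--(C) hold and $\nu=34m+2$. The length $g_m$ of the list satisfies
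\begin{equation}
 g_0=1,\qquad g_m=30+3(g_{m-1}+2),
\end{equation}
so that $M+3=g_m=19\cdot3^m-18$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bound on the residual energy}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A large sample contains many approximate copies of both traps. An adaptive rule
must use the same acceptance function for all of them, so their empirical
distribution obeys a master equation with a small error. Rare regions are a
familiar source of slow relaxation \cite{RSP}, and many copies of one unit are
used against Metropolis dynamics in \cite{CMRW}. Our martingale estimate is of
the type introduced by Kurtz \cite{Kurtz}.

\begin{Theorem}[Absence of power-law convergence]\label{main}
There are constants $C$ and $t_0$, depending only on $d$, $c_0$ and $\kappa$,
with the following property. For every integer $t\ge t_0$, every $N=L^d\ge t^5$
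and every rule of section 2,
\begin{equation}
 \min_{0\le j\le Nt}\epsilon_j\ \ge\
 \begin{cases}
  \exp[-C(\log\log t)^2]&(d\ge3)\\
  \exp[-C(\log t)^{2/3}]&(d=2)
 \end{cases}
 \label{bound}
\end{equation}
with probability at least $1-\exp(-N^{1/3})$ over the couplings and the process.
\end{Theorem}
{\it Proof}.

For $d\ge3$, use Lemma \ref{exist}(ii) with $m=\lceil\log_3\log t\rceil$. Then
$M-1\ge\log t$ and $\nu\le C\log\log t$. For $d=2$, use Lemma \ref{exist}(i)
with $M=2\lceil(\log t)^{1/3}\rceil$. In both cases (\ref{eta}) gives
$\eta\ge e^{-C\nu^2}$, and $e^{C\nu^2}=t^{o(1)}$. It suffices to prove the lower
bound $e^{-C\nu^2}$ for $\epsilon_j$.

Choose $\lambda=e^{-C\nu}$ so that $\lambda(|J^0_{ii'}|+1)\le c_0$ for all
couplings of both traps. Put $J^0_{ii'}=0$ for lattice bonds not used in $H$,
including those which leave $V$. The lattice contains at least $N/(2\nu+4)^d$
disjoint cubes of side $\nu+2$. Place a translate of $V$ in the interior of each.
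Call it a {\it copy} of a trap if each of the at most $2d\nu$ couplings touching
it satisfies
\begin{equation}
 |J_{ii'}-\lambda J^0_{ii'}|\le\frac{\lambda\gamma}{4d\nu} .
 \label{copy}
\end{equation}
Each condition (\ref{copy}) has probability at least $e^{-C\nu}$. Hence each
cube contains a copy of a given type with probability at least $e^{-C\nu^2}$,
independently of the other cubes. By the Chernoff bound, there are at least
$Ne^{-C\nu^2}$ copies of each type, except with probability
$\exp(-Nt^{-o(1)})$. We fix couplings for which this holds.

By (\ref{copy}), changing the spins of a copy from $x$ to $x'$ changes $E$ by
\begin{equation}
 \lambda\bigl(H(x')-H(x)\bigr)+\delta,\qquad|\delta|\le\lambda\gamma ,
 \label{approx}
\end{equation}
whatever the other spins are. Replacing an excited configuration by a minimum of
$H$ thus lowers $E$ by at least $\lambda(1/4-\gamma)\ge\lambda/8$. Doing this
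for one copy after another shows that
\begin{equation}
 N\epsilon_j\ge\frac\lambda8\times
 (\mbox{number of copies excited in }\sigma(j)).
 \label{count}
\end{equation}

The uniform distribution is invariant when every flip is accepted. We may
therefore start the process from that distribution at step $j_0=-2N$, with
$f_j\equiv1$ for $j<0$, without changing its law for $j\ge0$.

Fix a type, and let $K$ be the number of its copies. Let $\mu_j(x)$ be the
fraction of them which are in configuration $x$ before step $j$. If $x'$ differs
from $x$ by one flip, let $Q_j(x,x')$ be the acceptance probability of that flip
at step $j$, averaged over the copies in configuration $x$. If there are none,
put $Q_j(x,x')=f_j(\lambda(H(x')-H(x)))$. Complete $Q_j$ to a matrix of
single-flip rates with zero row sums. By (\ref{approx}) and monotonicity, the
rates $Q_{\lfloor Ns\rfloor}$ satisfy (\ref{compat}) for the family
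\begin{equation}
 \Delta\mapsto f_{\lfloor Ns\rfloor}(\lambda\Delta).
 \label{family}
\end{equation}
This family is the same for both types.

Put $G_j=I+Q_j/N$, which is a stochastic matrix. The site is drawn independently
of ${\cal F}_j$, so $\langle\mu_{j+1}\mid{\cal F}_j\rangle=\mu_jG_j$. Thus
\begin{equation}
 \Xi_j=\sum_{i=j_0}^{j-1}(\mu_{i+1}-\mu_iG_i)
\end{equation}
is a martingale whose components have increments at most $2/K$ in size.
Azuma's maximal inequality gives, for $\zeta>0$,
\begin{equation}
 \Pr\Bigl(\max_{x,\ j\le Nt}|\Xi_j(x)|>\zeta\Bigr)
 \le2^{\nu+1}\exp\Bigl(-\frac{\zeta^2K^2}{8N(t+2)}\Bigr).
 \label{azuma}
\end{equation}
We take
\begin{equation}
 \zeta=\frac{\eta}{2^{\nu+2}\,(1+2\nu(t+2))}=t^{-1-o(1)} .
\end{equation}
The right hand side of (\ref{azuma}) is then at most $\exp(-Nt^{-3-o(1)})$.
Since $N\ge t^5$, all exceptional events for both types together have
probability at most $\exp(-N^{1/3})$ when $t\ge t_0$.

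Consider a realization outside these events. Summation by parts gives
\begin{equation}
 \mu_j-\mu_{j_0}G_{j_0}\cdots G_{j-1}
 =\Xi_j+\sum_{i=j_0+1}^{j-1}\Xi_i\,(G_i-I)\,G_{i+1}\cdots G_{j-1} .
 \label{parts}
\end{equation}
We use the $\ell^1$ norm on row vectors and the corresponding matrix norm.
Since $\|G_i-I\|\le2\nu/N$, the norm of (\ref{parts}) is at most
$2^\nu\zeta(1+2\nu(t+2))=\eta/4$. Replacing every $G_i$ by $\exp(Q_i/N)$ changes
the product by at most $N(t+2)(2\nu/N)^2\le\eta/4$. Hence $\mu_j$ is within
$\eta/2$ of the distribution at time $j/N$ of a continuous-time chain compatible
with (\ref{family}).

For the fixed realization, the family (\ref{family}) and the rates are
deterministic, so Lemma \ref{fail} applies with $t_1=j/N$. It does not matter
that $\tau$ and the type selected there depend on the realization, because the
preceding estimate holds for both types and all $j$ at once. For each
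$0\le j\le Nt$, at least a fraction $\eta/2$ of the copies of one type is
therefore excited. By (\ref{count}),
\begin{equation}
 \epsilon_j\ge\frac\lambda8\cdot\frac\eta2\cdot\frac KN\ge e^{-C\nu^2} .
\end{equation}
This proves the theorem.
\qed

\begin{flushleft}
{\it Remark 1.}
Monotonicity cannot be omitted from (\ref{rule}). Almost surely the energy
changes at different sites are distinct and non-zero, so $\Delta$ identifies the
site. A non-monotone function chosen with knowledge of a ground state could
accept exactly the flips towards that state, and the mean residual energy would
decay exponentially in $t$. We do not know whether the condition
$f_j(0)\ge\kappa$ can be omitted.
\end{flushleft}
\begin{flushleft}
{\it Remark 2.}
The traps of Lemma \ref{exist}(ii) fit into a bar with cross section $2\times5$.
Placing the translates along such a bar, the same proof gives the first bound in
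(\ref{bound}) for it. Ground states of the bar can be computed in a linear
number of operations by the transfer-matrix method. The slowness is thus a
property of the annealing process, and does not come from computational hardness.
\end{flushleft}
\begin{flushleft}
{\it Remark 3.}
For fixed $q>1$, convergence to the optimum, which was conjectured in \cite{NI},
already fails on three states for an elementary reason. Let the states lie in a
row with costs $0,2,1$ and probabilities $p_1,p_2,p_3$. Propose each neighbour
with probability $1/2$. The function (\ref{tsallis}) satisfies
$f(2)\ge\theta f(1)$ with $\theta=2^{-1/(q-1)}$. In one step $\phi=p_3+p_2/2$
changes by
\[
 \tfrac14\bigl(f(2)p_1-f(1)p_3\bigr)\ge\tfrac14f(1)\bigl(\theta-(1+2\theta)\phi\bigr).
\]
From a uniform start we therefore have $1-p_1\ge\phi\ge\theta/(1+2\theta)$ at all
times, for every deterministic schedule.
\end{flushleft}

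%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Case of the Boltzmann form}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
To see how much room Theorem \ref{main} leaves, we bound the residual energy of
a conventional rule from above. The proof is an application of Holley's
free-energy method \cite{Holley} and the perturbation argument of Holley and
Stroock \cite{HS}, and is included for completeness. In this section $C$ depends
on $d$ and on the distribution of the couplings.

\begin{Theorem}[Logarithmic upper bound]\label{upper}
Suppose that the couplings have finite variance. For every sufficiently large
integer $t$ there is an inverse temperature $\beta$ such that the heat-bath rule
$f_j(\Delta)=1/(1+e^{\beta\Delta})$ satisfies
$\langle\epsilon_{Nt}\rangle\le C(\log t)^{-1/(d+1)}$ for all $N\ge t^5$.
\end{Theorem}
{\it Proof}.

Fix the couplings, and let $W$ be the sum of their absolute values. Let $\pi$ be
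the Gibbs distribution and $p_j$ the law of $\sigma(j)$, with expectation
$\langle\cdot\rangle_j$. For a set $A$ of sites, let $S_A(p)$ be the relative
entropy of $p$ with respect to $\pi$, both conditioned on the spins outside $A$,
averaged under $p$. Write $S$ when $A$ is the whole lattice.

An update at site $i$ lowers $S$ by $S_{\{i\}}$. By convexity,
$S(p_{j+1})\le S(p_j)-N^{-1}\sum_iS_{\{i\}}(p_j)$. Since $S(p_0)\le\beta W$,
there is a step $j<Nt$ with
\begin{equation}
 \sum_iS_{\{i\}}(p_j)\le\beta W/t .
 \label{good}
\end{equation}

Cut the lattice at the multiples of $l$ into boxes $A$ of side at most $l$. Let
$E_A$ be the energy of the bonds inside $A$. Let $W_A$ and $W'_A$ be the sums of
$|J|$ over the bonds touching $A$ and leaving $A$, respectively. Then
\begin{equation}
 \beta\bigl(\langle E_A\rangle_j-\min E_A-2W'_A\bigr)-|A|\log2
 \le S_A(p_j)\le e^{2\beta W_A}\sum_{i\in A}S_{\{i\}}(p_j).
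 \label{box}
\end{equation}
The first inequality holds because the Shannon entropy in $A$ is at most
$|A|\log2$. For the second, the uniform measure satisfies the tensorization
inequality ${\rm Ent}(F)\le\sum_i\langle{\rm Ent}_i(F)\rangle$, where
${\rm Ent}(F)=\inf_{c>0}\langle F\log(F/c)-F+c\rangle$ and ${\rm Ent}_i$ acts on
spin $i$ alone. The integrand is non-negative. Passing to the conditional Gibbs
measure therefore costs at most the ratio of its largest and smallest weights,
which is at most $e^{2\beta W_A}$.

Put $C_1=2d\langle|J|\rangle+1$, and call $A$ bad if $W_A>C_1l^d$. Use
(\ref{good}) and (\ref{box}) for the other boxes, and $E_A-\min E_A\le2W_A$ for
the bad ones. This gives
\begin{equation}
 \langle E\rangle_j-\min E\le e^{2\beta C_1l^d}\frac Wt+\frac{N\log2}\beta
 +3\sum_AW'_A+2\sum_{A\ {\rm bad}}W_A .
 \label{sum}
\end{equation}
Moreover $S(p_{Nt})\le S(p_j)$ implies
$\langle E\rangle_{Nt}\le\langle E\rangle_j+N\beta^{-1}\log2$.

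We finally average over the couplings. The mean of $\sum_AW'_A$ is at most
$CN/l$. A bad box has $W_A\le C_1(W_A-\langle W_A\rangle)^2/l^d$, so the last
term of (\ref{sum}) has mean at most $CN/l^d$. The choice
$\beta=l=\lfloor(\log t/4C_1)^{1/(d+1)}\rfloor$ yields
$\langle\epsilon_{Nt}\rangle\le C(t^{-1/2}+1/l)$, as required.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We have shown that, within the class (\ref{rule}), no acceptance probability
anneals the Edwards--Anderson model at a power-law rate. For Gaussian couplings,
$\kappa\le1/2$ and $d\ge3$, the least mean residual energy $\epsilon^*(t)$
attainable in $t$ sweeps with $N\ge t^5$ satisfies
\begin{equation}
 (\log t)^{-C\log\log t}\le\epsilon^*(t)\le C(\log t)^{-1/(d+1)}
\end{equation}
for large $t$. In the thermodynamic limit, a small residual energy $\epsilon$
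thus requires at least $\exp\exp\sqrt{C^{-1}\log(1/\epsilon)}$ sweeps. This exceeds
every polynomial and quasi-polynomial function of $1/\epsilon$. Keeping the best
configuration visited does not help, since (\ref{bound}) bounds the minimum over
all steps.

The comparison with the solvable model of \cite{NI} is instructive. There all
barriers have the same height and are crossed in one step. The acceptance
function can vanish just at that height and discriminate sharply between upward
and downward hops. In a trap the energy of the slope is paid in many separate
steps, and the acceptance function sees only one of them at a time. By Lemma
\ref{step}, a rule which crosses $M$ steps with probability $1/2$ gains at most
a factor of order $t^{1/(M-1)}$ from one further step. This factor is bounded once
$M$ is of order $\log t$, whatever the shape of the function.

The factor $\log\log t$ in the exponent arises because $O(\log\log t)$ couplings
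must each be specified to $O(\log\log t)$ digits. We do not know whether it can
be removed for general rules. For the Boltzmann form itself the two-level
argument of \cite{HF} points to a pure power of $\log t$, and Theorem \ref{main}
does not improve on that. We also do not know whether the bound for $d\ge3$ holds
in the plane, since our junction is not planar.

Theorem \ref{main} is an asymptotic statement. The traps are extremely rare and
the constant $C$ is very large, so the theorem is consistent with substantial
practical gains from generalized acceptance probabilities at accessible times.
It does not cover $\pm J$ couplings, cluster moves, adaptive selection of sites,
or the limit $t\to\infty$ at fixed $N$. For the model and times considered here,
it shows that a power law would have to come from a change in the moves proposed
or from leaving the class (\ref{rule}).

\end{document}
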